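# Combining Frontier-Guarded Rules, Counting and Nominals

Claude

*Autonomous unpublished manuscript*

## Abstract

Query answering is decidable for *frontier-guarded existential rules*, on relations of any arity. It is also decidable for description logics with inverse roles, counting and *nominals*, on relations of arity two. Amarilli and Benedikt found a class of rules that can be combined with counting, and left open the effect of nominals.

We settle this by a dichotomy, for query answering over unrestricted models. We first show that one nominal and one functional role make guarded rules undecidable, even if no rule head contains a binary atom. We then define a decidable condition, *fan-freeness*, and show that fan-free disjunctive frontier-guarded rules can be decidably combined with the guarded two-variable fragment with counting and nominals. The condition is exact in the following sense. If a rule set in a simple normal form is not fan-free, then query answering is undecidable for the class obtained by copying its rules under new relation names, changing body atoms other than guards, and adding single-head frontier-one rules. Last, we show that a nominal destroys the decidability of frontier-one rules with non-conflicting functional dependencies, whereas arbitrary keys can be added to frontier-one rules with non-looping heads.

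## 1 Introduction

The *query answering problem* (QA) asks whether a conjunctive query follows from a set of atoms and a set of logical constraints. It is undecidable for first-order constraints, and two families of decidable languages have been developed for it.

*Description logics* (DLs) work with unary and binary relations. The DLs behind the OWL standard offer three features whose interaction is notoriously difficult: inverse roles, number restrictions, and *nominals*, which are concepts with exactly one element. Together, they can force infinitely many elements to be uniquely identified, so that models cannot simply be unraveled into trees. Rudolph and Glimm [RG10] proved that QA is nevertheless decidable for $\mathcal{ALCHOIQ}b$, which has all three.

*Existential rules* cannot count, but they work with relations of any arity and can describe cyclic patterns. QA is decidable when the rules are *frontier-guarded* [BLMS11], also with disjunction and constants [BCS15].

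Which rules can be used together with such a DL? Amarilli and Benedikt [AB15] studied this question for $\mathsf{GC}^2$, the guarded two-variable fragment with counting, which has no nominals. They showed that several rule classes become undecidable, and that frontier-one rules with *non-looping* heads do not. They also showed that single-head frontier-one rules tolerate *non-conflicting* functional dependencies (FDs). They left nominals open, as their unraveling would duplicate them. This paper locates the boundary of decidability when nominals are present.

We begin with negative results (Section 3). In [AB15], undecidability arises from rules that write to functional relations. With a nominal, this is not needed. We show that guarded rules become undecidable next to one nominal and one functional role, although they never derive a binary atom. The cause is a *fan*: an element attached to every member of an infinite chain. We identify two ways in which rules can force a fan, and call a rule set *fan-free* if it allows neither.

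We then show (Section 4) that fans are the only obstacle: QA is decidable for fan-free rules together with $\mathsf{GC}^2$ and nominals. This contains the theorem of [RG10] and the theorem of [AB15] on non-looping heads. It also covers rules with disjunction, with cyclic heads, and with recursion through large frontiers. Together with Section 3, it classifies the rule classes generated by a finite set $\Delta$ of frontier-guarded rules in normal form, where we may rename relations, change body atoms other than guards, and add single-head frontier-one rules. Such a class is decidable with $\mathsf{GC}^2$ and nominals **if and only if $\Delta$ is fan-free**, and this condition can be tested.

Finally, we turn to FDs on higher-arity relations (Section 5). The non-conflicting condition gives no protection once there is a nominal. Keys behave better: any set of keys can be added to frontier-one rules with non-looping heads.

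**Related work.** Early combinations of rules and DLs, such as CARIN [LR98] and DL-safe rules [MSS05], have no existential quantifiers in rule heads. DLs with higher-arity relations and keys [CDL01, AFPS17] do not allow arbitrary conjunctive rule bodies. Grädel [Grä99] showed that functionality makes the guarded fragment undecidable, using formulas that assert atoms of functional relations. Rudolph [Rud16] obtained undecidability results for DLs with nominals, inverses and counting when the constraints or the query can describe role paths of unbounded length.

Our decidability proof follows the plan of [RG10]: unravel a model, replace troublesome parts by limits of such parts, and collapse. The idea of taking limits is theirs. We formulate it as a compactness lemma on labeled trees, and bring rules within its scope by means of tree-partitions [DO95]. The passage from countermodels of finite treewidth to decidability is standard [Cou89, FLOR23]. The decomposition of rule heads into pieces is from [BLMS11].

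## 2 Preliminaries

**Signatures, facts, queries.** A signature is a finite set of relations of positive arity. Those of arity above two are *higher-arity*. A *fact* is a conjunction of atoms, read existentially, and a *CQ* is an existentially quantified conjunction of atoms. QA asks, given a fact $F$, constraints $\Theta$ and a Boolean CQ $q$, whether every model of $F\wedge\Theta$, finite or infinite, satisfies $q$.

The *Gaifman graph* of a set of atoms connects distinct elements that occur in a common atom. We reserve the word *edge* for a pair of distinct elements that occur in a common **binary** atom. The terms *neighbor* and *edge component* refer to edges in this sense. A tuple is *constant* if all its entries are equal.

**Existential rules.** A *piece* is a formula $\pi(\mathbf x)=\exists\mathbf y\,\psi(\mathbf x,\mathbf y)$, where $\psi$ is a conjunction of atoms using all these variables, of one of two forms:

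- $\mathbf y$ is empty and $\psi$ is one atom;
- every atom contains a variable of $\mathbf y$, and $\mathbf y$ induces a connected subgraph of the Gaifman graph.

Every CQ is equivalent to a conjunction of pieces. We call $\mathbf x$ the *frontier* of $\pi$. The piece is *closed*, *narrow* or *wide* according to whether its frontier has zero, one or more variables.

A *rule* is a universally quantified implication without constants. Its body is a conjunction of atoms and of equalities between their variables. Its head is a possibly empty disjunction of conjunctions of pieces.

**All our rules are frontier-guarded**: each wide piece comes with a *guard*, a body atom that contains its frontier. Since bodies may use equalities, we assume that guards have no repeated variables. A rule is *guarded* if one body atom contains all body variables. It is *single-head* if its head is one atom, and *frontier-one* if body and head share one variable.

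A rule set is *split* if, in each piece that is not closed, no existential variable separates another existential variable from the frontier in the Gaifman graph. Every rule set can be split without affecting QA. If $y$ separates some variables, we replace the atoms containing them by a fresh atom $A(y)$, and assert those atoms by a new rule with body $A(y)$.

**Arity-two constraints.** The logic $\mathsf{GC}^2\mathsf O$ has two variables. Its atoms are unary and binary atoms, equalities, and *nominals* $x=o$ for constants $o$. It is closed under Boolean connectives, under $\exists x\,\phi(x)$, and under $\exists^{\ge n}y\,(\alpha\wedge\phi(x,y))$, where $\alpha$ is a binary atom containing both variables. It contains $\mathsf{GC}^2$ [PH09] and $\mathcal{ALCHOIQ}b$.

Our lower bounds only need *light* constraints. A *role* is a binary relation $R$ or its inverse $R^-$, and $\exists R$ denotes the elements that have an $R$-successor. Light constraints are:

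- inclusions between concepts of the form $A$ or $\exists R$;
- inclusions between roles;
- assertions $\mathrm{funct}(R)$, stating that $R$ is a partial function;
- at most one inclusion $O\sqsubseteq\{o\}$, meaning $\forall x\,(O(x)\to x=o)$.

**Combining constraint classes.** A finite rule set $\Delta'$ is a *variant* of $\Delta$ if there is an arity-preserving map $\rho$ on relation names such that each piece of $\Delta'$ satisfies one of the following:

- it is narrow and has one atom;
- $\rho$ sends it to a piece of $\Delta$, together with its guard if it is wide, up to renaming variables.

The bodies of $\Delta'$ are otherwise arbitrary. We write $\mathrm{Var}(\Delta)$ for the class of variants of $\Delta$. Adapting the terminology of [AB15], a class of rule sets is *destructive* if QA is undecidable for its combination with $\mathsf{GC}^2\mathsf O$.

**Tree decompositions.** We use two known results. First, for each $k$, it is decidable, uniformly in $k$, whether a first-order sentence has a countable model of treewidth at most $k$ [Cou89]. First-order entailment is semi-decidable. So QA is decidable for any class in which every non-entailment has a countable countermodel of finite treewidth [FLOR23, Theorem 7].

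Second, a *tree-partition* of a graph is a partition of its vertices whose quotient graph, ignoring loops and multiplicities, is a forest. Graphs of treewidth at most $k$ and degree at most $d$ have tree-partitions whose parts have size bounded in terms of $k$ and $d$ [DO95; Woo09, Theorem 1]. This extends from finite to countable graphs by König's lemma, since an oversized part or a cycle of parts has a finite witness.

## 3 Negative Results with Nominals

We reduce from the following problem. We are given a finite alphabet $\Gamma$ containing $\triangleright$, $\square$ and $\mathit{halt}$, and a function $\delta:\Gamma^3\to\Gamma$. The *run* $t:\mathbb N^2\to\Gamma$ is defined, for $j>0$, by

$$t(i,0)=\triangleright,\qquad t(0,j)=\square,\qquad t(i+1,j)=\delta\big(t(i,j-1),t(i,j),t(i,j+1)\big).$$

Whether $\mathit{halt}$ occurs in the run is undecidable, because $\delta(\triangleright,\square,\square)$ can start a Turing machine that never writes $\square$.

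Let $F_0$ be the fact $O(x)\wedge\mathit{Hub}(x)$, and let $\Sigma_0$ consist of

$$O\sqsubseteq\{o\},\quad \mathit{Hub}\sqsubseteq\exists N,\quad \exists N\sqsubseteq\mathit{Hub},\quad \exists N^-\sqsubseteq\mathit{Hub},\quad P\sqsubseteq\exists N^-,\quad \mathrm{funct}(N).$$

Every model of $F_0\wedge\Sigma_0$ has a unique infinite $N$-path $u_0=o,u_1,u_2,\dots$, which we call the *ruler*.

**Theorem 3.1.** *QA is undecidable for $\Sigma_0$ together with guarded rules that have no disjunction and no binary atom in their heads. This holds for the fact $F_0$ and a query with one atom.*

*Proof.* Write $E[a,b]$ for the ternary atom $E(a,b,b)$. Consider the rules:

1. $N(d,c)\to\exists u\ A(d,c,u),\,O(u)$
2. $A(d,c,u)\to\exists v\ B(d,c,u,v),\,A(d,c,v),\,\mathit{Suc}[v,u]$
3. $\mathit{Suc}[c,u]\to P(c)$
4. $A(d,c,u),\,\mathit{Suc}[c,u]\to\mathit{Eq}[d,u]$
5. $B(d,c,u,v),\,\mathit{Eq}[d,v]\to\mathit{Suc}[d,u]$
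6. $\mathit{Eq}[d,u],\,O(u)\to O(d)$

Rule 2 appears free to choose a new element $v$. We show that it must follow the ruler. We claim that, in every model, $N(d,c)$ implies $A(d,c,u_j)$ for all $j$, and $B(d,c,u_{j-1},u_j)$ for all $j>0$. Rule 1 gives the case $j=0$.

Assume the claim up to $j$. We first show, by induction on $i\le j$, that $\mathit{Suc}[v,u_i]$ implies $v=u_{i+1}$. By rule 3, $v$ has an $N$-predecessor $d$, and rule 4 gives $\mathit{Eq}[d,u_i]$. If $i=0$, then $d=u_0$ by rule 6. Otherwise rule 5 gives $\mathit{Suc}[d,u_{i-1}]$, so $d=u_i$. In both cases, $v=u_{i+1}$ by functionality. Applying this to the witness of rule 2 for $A(d,c,u_j)$ proves the claim for $j+1$.

Now add the following rules, for all $\alpha,\beta,\gamma\in\Gamma$:

- $A(d,c,u),\,O(u)\to T_\triangleright[d,u]$
- $B(d,c,u,v),\,O(d)\to T_\square[d,v]$
- $B(d,c,u,v),\,T_\alpha[d,u],\,T_\beta[d,v]\to T_{\alpha\beta}[d,v]$
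- $B(d,c,u,v),\,T_{\alpha\beta}[d,u],\,T_\gamma[d,v]\to T_{\delta(\alpha,\beta,\gamma)}[c,u]$

By induction on $i$, every model satisfies $T_{t(i,j)}[u_i,u_j]$ for all $i,j$. So if $\mathit{halt}$ occurs, the query $\exists xy\,T_{\mathit{halt}}[x,y]$ is entailed.

Otherwise, take the domain $\mathbb N$ with $o=0$, $O=\{0\}$, $\mathit{Hub}=\mathbb N$ and $P=\mathbb N\setminus\{0\}$. Include the atoms $N(i,i+1)$, $A(i,i+1,j)$, $B(i,i+1,j,j+1)$, $\mathit{Suc}[j+1,j]$, $\mathit{Eq}[j,j]$, $T_{t(i,j)}[i,j]$ and $T_{t(i,j)t(i,j+1)}[i,j+1]$. This is a countermodel. ∎

Both the nominal and the functional role are needed here. Without $\mathrm{funct}(N)$, the constraints are in the guarded negation fragment with constants [BCS15]. Without $O\sqsubseteq\{o\}$, they are guarded rules with a non-conflicting key [CGL12].

**Fan-free rules.** The proof relies on rule 2 keeping $d$ and $c$ while it extends a chain forever. To detect such behavior, we follow the wide pieces and ignore all body atoms except their guards.

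**Definition 3.2.** The *local chase* $\mathrm{loc}(S)$ of a set $S$ of atoms under $\Delta$ is the least superset of $S$ closed under two kinds of *steps*.

- **(L1)** From a binary atom on distinct elements $a,b$, derive any binary atom on $(a,b)$ or $(b,a)$.
- **(L2)** Take an instance of the guard of a wide piece $\pi=\exists\mathbf y\,\psi$ in which the frontier has a non-constant value $\mathbf a$. Derive the atoms of $\psi(\mathbf a,\mathbf y^{\pi,\mathbf a})$, where the $y^{\pi,\mathbf a}$ are Skolem terms with arguments $\mathbf a$.

Step (L1) accounts for role inclusions in the arity-two constraints.

**Definition 3.3.** A *seed* is a pair $(S,x)$ of one of two forms:

- $S$ is a single atom, possibly with repeated variables, and $x$ is one of its variables;
- $S$ is the set of atoms of a narrow or wide piece of $\Delta$, with all frontier variables replaced by $x$.

The set $\Delta$ is *fan-free* if every seed $(S,x)$ satisfies:

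- **(A)** $x$ occurs in finitely many atoms of $\mathrm{loc}(S)$;
- **(B)** $\mathrm{loc}(S)$ has no edges $\{x,v\}$ and $\{v,p\}$ with $p\ne x$.

**Example 3.4.** The inclusion dependency $R(x,y,z)\to\exists w\,R(y,z,w)$ is fan-free, although its local chase is infinite. The inclusion dependency $R(x,y,z)\to\exists w\,R(x,z,w)$ violates (A). Every non-recursive rule set without binary atoms in heads is fan-free.

A set of frontier-one rules is fan-free exactly when no piece has a path of two edges starting at its frontier variable. Thus the following rules are fan-free:

$$U(x)\to\exists yz\ E(x,y),\,R(x,y,z)$$

$$U(x)\to\exists yzw\ R(x,y,z),\,E(y,z),\,E(z,w),\,E(w,y)$$

By contrast, $U(x)\to\exists yz\ E(x,y),\,E(z,y),\,R(x,z,z)$ violates (B).

A head is *non-looping* [AB15] if it has no Berge cycle of length above two and none through a higher-arity atom. Frontier-one rules with such heads are fan-free once split. Indeed, in a split narrow piece, a path $x,v,p$ of two edges can be closed by a shortest path from $p$ to $x$ avoiding $v$. This gives a Berge cycle of length at least three.

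**Theorem 3.5.** *If a finite split rule set $\Delta$ is not fan-free, then $\mathrm{Var}(\Delta)$ is destructive. This holds even for variants without disjunction, light constraints, the fact $F_0$, and a query with one atom.*

Violations of (A) and of (B) both lead to the following configuration.

**Definition 3.6.** Let $\Phi$ be a finite set of constraints without nominals, preserved under disjoint unions. We say that $\Phi$ *forces a fan* if there are connected CQs $\mathit{first}$, $\mathit{cell}$, $\mathit{next}$ with two free variables each, a model $\mathcal W$ of $\Phi$, and distinct elements $c,z_0,z_1,\dots$ of $\mathcal W$, such that:

- in $\mathcal W$, $\mathit{Hub}$ holds exactly of $c$, $\mathit{first}$ exactly of $(c,z_0)$, and $\mathit{cell}$ exactly of the pairs $(c,z_j)$;
- in $\mathcal W$, $\mathit{next}(z_i,z_j)$ holds iff $j=i+1$;
- for every model $\mathcal I$ of $\Phi$ and every $a\in\mathit{Hub}^{\mathcal I}$, some homomorphism from $\mathcal W$ to $\mathcal I$ maps $c$ to $a$.

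Theorem 3.5 follows from two lemmas, proved in Appendix A.

**Lemma 3.7.** *If $\Delta$ is split and not fan-free, then some variant of $\Delta$ without disjunction, together with some light constraints, forces a fan.*

**Lemma 3.8.** *If $\Phi$ forces a fan, then QA is undecidable for $\Phi$ together with light constraints and rules whose head is one unary atom on a body variable. This holds for the fact $F_0$ and a query with one atom.*

## 4 From Fan-Free Rules to Finite Treewidth

We now show that fan-free rules, split or not, are not destructive.

**Theorem 4.1.** *Let $\Delta$ be a finite fan-free rule set, $\Sigma$ a $\mathsf{GC}^2\mathsf O$ sentence, $F$ a fact and $q$ a Boolean CQ. If $F\wedge\Sigma\wedge\Delta\not\models q$, then there is a countable countermodel of finite treewidth. Hence QA is decidable for fan-free rules and $\mathsf{GC}^2\mathsf O$.*

**Proposition 4.2.** *Fan-freeness is decidable, and every variant of a fan-free set is fan-free.*

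With Theorem 3.5, these give our main result.

**Corollary 4.3 (Dichotomy).** *For every finite split set $\Delta$ of frontier-guarded rules, QA for $\mathrm{Var}(\Delta)$ and $\mathsf{GC}^2\mathsf O$ is decidable if and only if $\Delta$ is fan-free. One can decide from $\Delta$ which case holds.*

The rest of this section proves Theorem 4.1, with the omitted proofs given in Appendix B. Fix a countable countermodel $\mathcal M$ with domain $M$, and add the rule $q\to\bot$ to $\Delta$. Choose in $\mathcal M$ a match of $F$ and of every closed piece that holds there. Call the atoms of these matches *ground atoms*, and give each of their elements a fresh nominal.

**Labels.** A seed $(S,x)$ *holds at* $a$ if $S$ has a match sending $x$ to $a$. The *profile* of $a\in M$ lists the seeds, the nominals, and the subformulas of $\Sigma$ with at most one free variable that hold at $a$. The *type* of an ordered edge $(a,b)$ consists of both profiles and of the binary relations that hold on $(a,b)$ and on $(b,a)$.

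Let $C\ge1$ bound the numbers in $\Sigma$. For each $a$ and each type $\theta$, *select* $C$ neighbors $b$ such that $(a,b)$ has type $\theta$, or all of them if there are fewer. Give them the *numbers* $1,2,\dots$ at $a$. We now define labels, of which there are finitely many.

- The label of an element gives its profile, and how many neighbors of each type it selects.
- The label of an atom lists the wide pieces such that the atom is an instance of their guard, and the resulting frontier tuple satisfies the piece in $\mathcal M$.
- For a binary atom on an edge, the label also gives the type of the edge, and the number, if any, of each end at the other.

A *morphism* from a labeled structure to $\mathcal M$ is a homomorphism that preserves labels.

**Patches.** We first gather what an element requires, along with the consequences of the wide pieces. This is the only step that uses fan-freeness.

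**Lemma 4.4 (Patches).** *There is $w\in\mathbb N$ such that every $a\in M$ has a countable labeled structure $\mathcal L_a$, with a root $r$ and a morphism $h$ sending $r$ to $a$, that satisfies the following.*

- **(P1)** *The map $h$ is injective on each edge component. Every edge in the component of $r$ contains $r$. The neighbors of $r$, called* leaves, *include a preimage of each selected neighbor of $a$.*
- **(P2)** *Every edge carries all the binary atoms given by its type.*
- **(P3)** *Every seed in the label of $r$ holds at $r$. Every ground atom with first element $a$ has a preimage containing $r$. If the label of an atom lists a piece, then the frontier tuple is constant or satisfies that piece in $\mathcal L_a$.*
- **(P4)** *The Gaifman graph has a tree-partition that is a single tree, rooted at the part of $r$. Each part has at most $w$ elements and at most $w$ children, and each edge component lies within one part.*

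**Unraveling.** For $a\in M$, we build a labeled structure $\mathcal U_a$ with a morphism $h$, and arrange its elements in the nodes of a tree. We start with a root node containing one element, mapped to $a$.

Each element $e$ is *expanded* once, by adding a fresh copy of $\mathcal L_{h(e)}$, called the *patch of $e$*. The root of the patch is identified with $e$. If a leaf has the same image as a neighbor of $e$ in the patch that created $e$, we identify it with that neighbor, which is unique by (P1). All other elements of the patch are *created* by it.

The parts of the patch become nodes, each holding the elements created in it. The root part becomes a child of the node of $e$. An atom of the patch meets one part or two adjacent parts, and we *store* it at the lower one.

**Lemma 4.5 (Unraveling).** *The structure $\mathcal U_a$ has the following properties.*

- **(U1)** *The elements of an atom lie in the node storing it or in the three nearest ancestors of that node.*
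- **(U2)** *Every edge is either a* spoke, *joining an element to a leaf created by its patch, or an* inner *edge, joining two elements of one node that were not created as leaves.*
- **(U3)** *The map $h$ is injective on the neighbors of each element. In particular, an element has at most one neighbor with a given type and number.*

We view $\mathcal U_a$ as an ordered tree with at most $2w$ children per node, over a finite alphabet. The elements of a node occupy at most $w$ numbered *slots*. The *letter* of a node records:

- the labels of its elements, and which of them were created as leaves;
- the labeled atoms it stores, with their arguments given by a slot and a distance upwards;
- its children, and whether each continues the current patch or starts the patch of a specified element.

The letters determine the labeled structure and its division into patches. In addition, the slot of an element $e$ has the *value* $h(e)$. Given $n$, the *window* at a node is the subtree of depth $n$ below it, with its letters and values. Its *shape* is obtained by forgetting the values.

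**Finitely many names.** The unraveling duplicates nominals. If we merge their copies, counting may force us to merge their neighbors, and so on indefinitely. We therefore alter the trees so that merging copies of finitely many elements is enough.

**Lemma 4.6 (Naming).** *For every $n$ there is a finite $K_0\subseteq M$ with the following property. For every $a\in M$, there is a tree $\mathcal V_a$ of letters, some of whose slots have a* name *in $K_0$, such that:*

- **(N1)** *The root windows of $\mathcal V_a$ and $\mathcal U_a$ have the same shape, and each name in the former is the value of that slot in the latter.*
- **(N2)** *For every node $t$ of $\mathcal V_a$ and every finite $X\subseteq M$, some window of some $\mathcal U_b$ has the shape of the window at $t$, has value $k$ in every slot named $k$, and has a value outside $X$ in every unnamed slot of the node $t$ itself.*

*Proof.* Let $M\cup\{\infty\}$ be the one-point compactification of $M$. A sequence converges to $m\in M$ if it is eventually $m$, and to $\infty$ if it takes each value of $M$ finitely often. Under position-wise convergence, our trees with values in $M\cup\{\infty\}$ form a compact metrizable space. Let $\mathcal T$ be the closure of the set of all subtrees of all $\mathcal U_b$, where a subtree consists of a node and all its descendants. Then $\mathcal T$ is compact and closed under taking subtrees.

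For windows, write $p\le p'$ if $p$ is obtained from $p'$ by changing some values to $\infty$. Windows are finite, so each root window of a tree of $\mathcal T$ lies above a minimal such window.

There are only finitely many minimal windows. Otherwise, take trees of $\mathcal T$ with pairwise distinct minimal root windows $p_1,p_2,\dots$. After passing to a subsequence, they converge to a tree of $\mathcal T$ with root window $p$. For all large $j$ we have $p\le p_j$, so $p_j=p$ by minimality, a contradiction. Let $K_0$ consist of the elements of $M$ that occur in minimal windows.

Start from $\mathcal U_a$ and process nodes level by level. When we reach $t$, its subtree belongs to $\mathcal T$. Replace it by a tree of $\mathcal T$ whose root window is minimal and lies below the current window at $t$. Later replacements leave $t$ itself unchanged. They preserve the shape of its window, and can only change values in it to $\infty$.

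Let $\mathcal V_a$ be the limit, with the values other than $\infty$ as names. These lie in $K_0$, and (N1) holds. The tree placed at $t$ is a limit of subtrees of the $\mathcal U_b$, and a sufficiently close one witnesses (N2). ∎

Let $s$ be at least twice the largest arity and at least the number of atoms in any body.

The assertions of (P1)–(P3) and (U1)–(U3) that concern only atoms and labels are local. Each instance can be checked on the letters within some fixed distance $\ell$ of a node, because seeds and pieces are connected and have bounded size. We apply Lemma 4.6 with $n\ge\max(2\ell,\,3s+1)$. The $\ell$-neighborhood of a node lies in the window at its $\ell$-th ancestor or at the root. So these assertions hold in every $\mathcal V_a$ as well.

**Collapsing.** Let $K\subseteq M$ be any finite set that contains $K_0$, the elements denoted by nominals, and an element of each label occurring in $\mathcal M$. We build a structure $\mathcal J$ from the trees $\mathcal V_k$, for $k\in K$, in three steps.

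1. Name the root element of $\mathcal V_k$ by $k$. If a leaf of its patch has value $b\in K$ in $\mathcal U_k$, name it $b$. These *extra* names preserve (N1). We only use (N2) for the original names.
2. For each named element other than a root, delete the subtree that starts with its patch.
3. Take the disjoint union of what remains, and identify all elements named $k$ with $k$. Interpret nominals as in $\mathcal M$.

A patch is either kept entirely or deleted entirely. Every element of $\mathcal J$ has a kept patch: for $k\in K$, it is the patch of the root of $\mathcal V_k$. An atom of $\mathcal J$ may have several *occurrences* in the trees, each with a label.

**Lemma 4.7 (Local morphisms).** *Any set of at most $s$ labeled atom occurrences, viewed as atoms of $\mathcal J$, has a morphism to $\mathcal M$ that fixes the elements of $K$ in it.*

**Lemma 4.8 (Counting).** *Every edge of $\mathcal J$ has a well-defined type, and carries exactly the binary atoms of this type. If the label of an element selects $m$ neighbors of type $\theta$, then the element has at least $m$ such neighbors in $\mathcal J$, and exactly $m$ if $m<C$.*

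**Lemma 4.9 (Soundness).** *The structure $\mathcal J$ satisfies $F$, $\Sigma$ and $\Delta$.*

For each node, form a bag from $K$ and the elements of that node and of its three nearest ancestors. Join the finitely many trees through a bag $K$. By (U1), this is a tree decomposition of $\mathcal J$ with bags of size at most $4w+|K|$. As $\Delta$ contains $q\to\bot$, this proves Theorem 4.1.

**Complexity.** The set $K_0$ comes from a compactness argument, and the algorithm runs two semi-decision procedures in parallel. As in [RG10], we obtain no explicit complexity bound.

## 5 Adding Functional Dependencies and Keys

An FD on $R$ states that any two $R$-tuples that agree on a set of positions, the *determiner*, agree on some further position. By [AB15, Theorem 5.3], QA is decidable for $\mathsf{GC}^2$ with single-head frontier-one rules and non-conflicting FDs. Their condition holds in particular if no determiner is contained in the set of frontier positions of a head atom for its relation. This result does not survive nominals.

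**Theorem 5.1.** *QA is undecidable for non-conflicting single-head frontier-one rules and FDs, together with the inclusion $O\sqsubseteq\{o\}$.*

*Proof.* QA is undecidable for single-head frontier-one rules and arbitrary FDs [AB15, Theorem 5.1]. Take an instance of that problem and add a position to every relation. Fill it with a fresh variable in each atom, existentially quantified in heads. Add this position to every determiner, and add the rules $R(\mathbf z,y)\to O(y)$ for a fresh relation $O$.

No frontier variable occurs at a new position in a head, so the result is non-conflicting. In every model, the new positions contain only $o$. Deleting them, or conversely filling them with one fixed element, translates countermodels between the two instances. ∎

A *key* of $R$ is a non-empty set of positions on which no two distinct $R$-tuples agree. For keys, no condition on conflicts is needed.

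**Theorem 5.2.** *QA is decidable for $\mathsf{GC}^2\mathsf O$ together with frontier-one rules with non-looping heads and arbitrary keys on higher-arity relations.*

The proof is in Appendix C. We represent tuples by elements, as in [AB15], and add to $K$ the finitely many tuples that have a key within $K$. The Naming Lemma then ensures that no tuple is duplicated under its key.

## 6 Conclusion

We have determined which classes $\mathrm{Var}(\Delta)$ of frontier-guarded rules, for finite split $\Delta$, can be combined with counting and nominals. Bounded treewidth of the chase is not enough, since a single inclusion dependency can generate a destructive class. Fan-freeness gives bounded tree-partitions, and these allow the copies of nominals to be merged.

The dichotomy concerns classes of variants. A particular rule set that is not fan-free may still have decidable QA when no other rules are allowed. We have also not addressed complexity, transitive roles, or QA over finite models.

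## A Proofs for Section 3: Negative Results with Nominals

A *derivation* in $\mathrm{loc}(S)$ is a sequence of atoms that starts in $S$, each atom being obtained from the previous one by a step. Each element of a derived atom is either *passed* from the previous atom, or *produced* by the step as one of the terms $y^{\pi,\mathbf a}$. The terms produced by a step differ from each other and from the entries of $\mathbf a$.

We define a finite *tracking graph*. Its vertices are the isomorphism types of triples $(\gamma,c,e)$, where $c\ne e$ are elements of an atom $\gamma$. It has an arc from $(\gamma,c,e)$ to $(\gamma',c,e')$ if a step leads from $\gamma$ to $\gamma'$, passes $c$, and does one of the following:

- it passes $e$, and $e'=e$;
- it produces $e'$ from a frontier tuple containing $e$. In this case the arc is *fresh*.

**Lemma A.1.** *Some seed violates (A) iff the tracking graph has a cycle with a fresh arc.*

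*Proof.* Suppose such a cycle goes through $(\gamma,c,e)$. Following it forever in $\mathrm{loc}(\{\gamma\})$ gives atoms containing $c$ and terms of unbounded depth.

Conversely, suppose $(S,x)$ violates (A). There are finitely many terms of each depth. So there are derivations whose last atom contains $x$ and a term $e$ of arbitrarily large depth $D$. Every atom of such a derivation contains $x$.

Trace $e$ backwards. When the tracked term is produced, continue with one of its deepest arguments other than $x$. One exists because the frontier tuple is not constant, and its depth is one less. This gives a path with $D$ fresh arcs. For large $D$, one of them repeats. ∎

### A.1 Proof of Lemma 3.7: Forcing a fan

In both cases below, all rules have one body atom and connected heads attached to it, and no nominal is used. So $\Phi$ is preserved under disjoint unions.

**Some seed violates (A).** Take a cycle as in Lemma A.1, with atoms $\gamma_0,\dots,\gamma_m$. Give a fresh relation name to every atom in the piece of every (L2) step, and to the result of every (L1) step. Let $R_i$ be the name of $\gamma_i$ for $1\le i\le m$, and put $R_0=R_m$. The set $\Phi$ contains:

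- for each (L2) step $i$, the rule from its guard, renamed to $R_{i-1}$, to its renamed piece;
- for each (L1) step $i$, the corresponding inclusion of $R_{i-1}$ in $R_i$ or $R_i^-$;
- a copy of the constraint for step 1, with a fresh name $I$ replacing $R_0$ in the premise;
- the rule from $\mathit{Hub}(c)$ to the atom $\gamma_0$ renamed to $I$, with all variables except $c$ existentially quantified.

The rules form a variant of $\Delta$. Build $\mathcal W$ from $\mathit{Hub}(c)$ by adding the $I$-atom and then following the cycle forever, with new elements as witnesses at every step. Then $\mathcal W\models\Phi$. The homomorphisms required by Definition 3.6 are built step by step.

Let $y_j$ be the tracked element after $j$ rounds. These elements are distinct, because the cycle has a fresh arc. Put $z_j=y_{j+1}$. Let $\mathit{cell}$ be the projection of $R_0$ to a position of $c$ and a position of the tracked element. It holds exactly of the pairs $(c,z_j)$.

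For each fresh arc, view the renamed piece as a CQ with two free variables: a frontier variable that carries the old tracked element, and the existential variable that yields the new one. In a match of this CQ in $\mathcal W$, each atom goes to its own copy in some round. The value of any existential variable of the piece determines that round. Every atom contains such a variable, and these variables are connected, so the whole match lies in one round.

Let $\mathit{next}$ be the composition of these CQs along the cycle. It holds exactly of the pairs $(y_j,y_{j+1})$. Finally, project $I$ as we projected $R_0$, and let $\mathit{first}$ be the composition of this projection with $\mathit{next}$.

**Some seed $(S,x)$ violates (B).** Let $\{x,v\}$ and $\{v,p\}$ be the two edges. Let $H\subseteq\mathrm{loc}(S)$ contain them and be obtained by finitely many steps, where each pair $(\pi,\mathbf a)$ is applied at most once and contributes all its atoms.

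We claim that the Gaifman graph of $H$ remains connected when $v$ is removed. This holds for $S$, which is one atom or comes from a split piece. Consider a step that adds elements.

- If $v$ is among them, each of the others reaches the frontier while avoiding $v$, because the piece is split.
- Otherwise, the new elements are connected to each other and to every frontier element. Some frontier element differs from $v$, because the frontier tuple is not constant.

The claim follows by induction.

Give a fresh name to each atom of $S$ and to each atom contributed by each step, and call the result $H'$. Turn each step into a rule or role inclusion as before. Add a rule from $\mathit{Cell}(x)$ to the renamed $S$. If $S$ comes from a wide piece, use two rules instead: $\mathit{Cell}(x)\to G(x,\dots,x)$, for a fresh name $G$ of the guard, and the rule from the renamed guard to the renamed piece. In that case, also add $G(x,\dots,x)$ to $H'$.

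These rules form a variant of $\Delta$. With the role inclusions, they hold in $H'\cup\{\mathit{Cell}(x)\}$, and they force a homomorphic image of $H'$ at every element of $\mathit{Cell}$.

Let $E_1$ and $E_2$ be roles with $E_1(x,v)$ and $E_2(p,v)$ in $H'$. Using fresh roles $I$ and $\mathit{Up}$, complete $\Phi$ with

$$E_1\sqsubseteq\mathit{Up},\quad E_2\sqsubseteq\mathit{Up},\quad I\sqsubseteq\mathit{Up},\quad\mathrm{funct}(\mathit{Up}),$$

$$\mathit{Hub}\sqsubseteq\exists I^-,\quad\exists I\sqsubseteq\mathit{Cell},\quad\exists E_2\sqsubseteq\mathit{Cell}.$$

Let $\mathcal W$ consist of copies $H'_0,H'_1,\dots$ of $H'$. In $H'_j$, the elements $x,v,p$ become $z_j,c,z_{j+1}$, and all other elements are private to that copy. Add $\mathit{Hub}(c)$, $I(z_0,c)$, and all atoms $\mathit{Cell}(z_j)$ and $\mathit{Up}(z_j,c)$. Then $\mathcal W\models\Phi$.

Let $a$ be a hub in any model of $\Phi$. Map $z_0$ to an $I$-predecessor of $a$. Suppose that $z_j$ is mapped to an element of $\mathit{Cell}$ with $\mathit{Up}$-successor $a$. The image of $H'$ forced there sends $v$ to $a$, by functionality. So it sends $p$ to an element of $\mathit{Cell}$ with $\mathit{Up}$-successor $a$. Continuing gives the required homomorphism.

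Put $\mathit{first}(c,z)=I(z,c)$ and $\mathit{cell}(c,z)=\mathit{Up}(z,c)$. Take a shortest path from $x$ to $p$ avoiding $v$ in the Gaifman graph of $H'$. Let $\mathit{next}(x,p)$ be the CQ made of one atom for each link of the path. The interior elements of the path are private to their copy, so every match stays in one $H'_j$. Thus $\mathit{next}$ holds exactly of the pairs $(z_j,z_{j+1})$. ∎

### A.2 Proof of Lemma 3.8: Fans give undecidability

All relations introduced here or in $\Sigma_0$, except $\mathit{Hub}$, are taken fresh for $\Phi$. We abbreviate

$$\mathit{step}(c,z,z')=\mathit{cell}(c,z)\wedge\mathit{cell}(c,z')\wedge\mathit{next}(z,z'),\qquad \mathit{at}(c,z,u)=\mathit{cell}(c,z)\wedge L(z,u).$$

Take $\Phi$, $\Sigma_0$, the inclusion $Z\sqsubseteq\exists L$, and the rules:

1. $\mathit{cell}(c,z)\to Z(z)$
2. $\mathit{first}(c,z),\,L(z,u)\to O(u)$
3. $\mathit{step}(c,z,z'),\,L(z',v)\to P(v)$
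4. $\mathit{step}(c,z,z'),\,L(z,u),\,L(z',v),\,N(d,v),\,\mathit{at}(d,y,u)\to D(y)$
5. $\mathit{step}(c,z,z'),\,D(z')\to P(c)$
6. $\mathit{step}(c,z,z'),\,D(z'),\,L(z,u),\,N(d,c),\,\mathit{at}(d,y,u)\to D(y)$
7. $\mathit{first}(c,z),\,D(z)\to O(c)$

Consider a model of these constraints and $F_0$. For each hub $a$, fix a homomorphism from $\mathcal W$ sending $c$ to $a$, and let $z^a_j$ be the image of $z_j$. By rule 1, each $z^a_j$ has an $L$-successor. We claim that its only $L$-successor is $u_j$. Rule 2 gives the case $j=0$.

Assume the claim up to $j$, for all hubs. We show by induction on $i\le j$ that $D(z^a_i)$ implies $a=u_i$. For $i=0$, this is rule 7. For $i>0$, rule 5 gives an $N$-predecessor $d$ of $a$, which is a hub. Rule 6 with $u=u_{i-1}$ gives $D(z^d_{i-1})$. So $d=u_{i-1}$, and $a=u_i$ by functionality.

Now let $v$ be an $L$-successor of $z^a_{j+1}$. It has an $N$-predecessor $d$ by rule 3, and rule 4 gives $D(z^d_j)$. So $d=u_j$ and $v=u_{j+1}$, which proves the claim.

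Add the following rules, for all $\alpha,\beta,\gamma\in\Gamma$:

- $\mathit{first}(c,z)\to T_\triangleright(z)$
- $O(c),\,\mathit{step}(c,z,z')\to T_\square(z')$
- $\mathit{step}(c,z,z'),\,\mathit{step}(c,z',z''),\,T_\alpha(z),\,T_\beta(z'),\,T_\gamma(z''),\,L(z',u),\,N(c,d),\,\mathit{at}(d,y,u)\to T_{\delta(\alpha,\beta,\gamma)}(y)$

By the claim and induction on $i$, every model satisfies $T_{t(i,j)}(z^{u_i}_j)$. So $\exists z\,T_{\mathit{halt}}(z)$ is entailed if $\mathit{halt}$ occurs in the run.

Otherwise, take disjoint copies $\mathcal W_i$ of $\mathcal W$, with hubs $u_i$ and cells $z^i_j$, and let $o=u_0$. Add the atoms $O(u_0)$, $N(u_i,u_{i+1})$, $P(u_{i+1})$, $Z(z^i_j)$, $L(z^i_j,u_j)$, $D(z^i_i)$ and $T_{t(i,j)}(z^i_j)$.

The three CQs are connected, so they only match within copies. Thus $\mathit{step}$ holds exactly of the triples $(u_i,z^i_j,z^i_{j+1})$, and $\mathit{at}$ exactly of the triples $(u_i,z^i_j,u_j)$. In rules 4 and 6, this forces $y$ to be a diagonal cell $z^j_j$. The other constraints are immediate, so we have a countermodel. ∎

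## B Proofs for Section 4: From Fan-Free Rules to Finite Treewidth

A *batch* of $\mathrm{loc}(S)$ is either $S$ or the set of atoms derived by (L2) for one pair $(\pi,\mathbf a)$. The elements of $S$ are *born* in $S$, and $y^{\pi,\mathbf a}$ is born in the batch of $(\pi,\mathbf a)$.

**Lemma B.1.** *If all seeds satisfy (A), there is a bound on the number of atoms containing any one element of the local chase of a seed. If $\Delta$ is fan-free, these local chases also have edge components of bounded size. In all cases they have bounded treewidth.*

*Proof.* Any atom $\gamma\in\mathrm{loc}(S)$ gives seeds, by treating its elements as variables. A sequence of steps from $\gamma$ *lifts* to $\mathrm{loc}(\{\gamma\})$, and evaluating the lifted terms gives back the original atoms. Distinct atoms or elements therefore have distinct lifts.

Take a derivation of an atom containing $e$. Keep the suffix that starts just after the last step producing $e$, or the whole derivation if $e$ is born in $S$. This suffix starts at an atom $\gamma$ of the birth batch of $e$, and passes $e$ throughout. Its lift ends in an atom of $\mathrm{loc}(\{\gamma\})$ that contains $e$. There are finitely many seeds up to renaming, and batches have bounded size. So (A) gives the first bound.

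Next, let $\{e,f\}$ be an edge whose ends are born in different batches. Trace both ends backwards in a derivation of a binary atom on them, until one is produced, say $f$. This step starts from an atom $\gamma$ and passes $e$.

Suppose that $f$ has another neighbor $p$. An atom on $\{f,p\}$ is obtained from the same batch by steps that pass $f$. Lifting both sequences to $\mathrm{loc}(\{\gamma\})$ gives a path of two edges from $e$, contradicting (B). So $e$ is the only neighbor of $f$.

Hence, in an edge component, all elements with at least two neighbors are born in the same batch. Together with the first bound, this bounds the size of the component.

For treewidth, use the elements of each batch as a bag. When a batch is first derived, attach its bag to an earlier bag that contains the elements of the guard. ∎

### B.1 Proof of Proposition 4.2: Testing fan-freeness, and variants

Condition (A) is decidable by Lemma A.1. If it holds, each element occurs in finitely many atoms, by Lemma B.1. These atoms can be computed from its birth batch by saturating under the steps that pass the element. Doing this for $x$ and then for its neighbors decides (B).

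Let $\Delta'$ be a variant of a fan-free set $\Delta$ via $\rho$. If $(S,x)$ is a seed of $\Delta'$, then $(\rho(S),x)$ is a seed of $\Delta$. Replacing relation names and Skolem symbols maps the first local chase into the second. Indeed, by induction on derivations, this map is injective on the elements of each atom, so it preserves edges and non-constant frontier tuples.

The map preserves the depth of terms. It is therefore finite-to-one, and $x$ is the only preimage of $x$. So both (A) and (B) transfer to $\Delta'$. ∎

### B.2 Proof of Lemma 4.4: Patches

The *demands* of $a$ are the following seeds $(S,x)$, each with a match in $\mathcal M$ that sends $x$ to $a$:

- every seed that holds at $a$, with one of its matches;
- for each selected neighbor $b$, a binary atom matched to the edge $\{a,b\}$;
- for each ground atom with first element $a$, an atom matched to it.

Their number is bounded independently of $a$.

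For each demand, run the local chase while extending the match to a homomorphism $h$. In (L1), add only the atoms whose image holds in $\mathcal M$. In (L2), apply $\pi$ to $\mathbf a$ only if $\mathcal M\models\pi(h(\mathbf a))$, and map the new terms to witnesses. The result is a connected subset of $\mathrm{loc}(S)$.

Glue the results at their roots, obtaining $\mathcal L$. Then, within each edge component, identify the elements with the same image. This gives $\mathcal L_a$, which we label through $h$.

By (B), every edge of the root component of $\mathcal L$ contains the root. The identifications preserve this, and they do not merge a selected neighbor with the root. So (P1) holds. Property (P2) comes from (L1). Property (P3) holds in $\mathcal L$ by the choice of demands and by (L2), and is preserved by identifications.

For (P4), contract each edge component in the Gaifman graph of $\mathcal L$. We get the same graph if we start from $\mathcal L_a$. By Lemma B.1 and the bound on the number of demands, it has bounded degree and bounded treewidth. So it has a tree-partition with parts of bounded size. The quotient is connected and has bounded degree. Expanding the components again, which have bounded size, gives (P4). ∎

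### B.3 Proof of Lemma 4.5: Unraveling

Let $e$ be created by the patch of $e_0$. If $e$ is a leaf, then by (P1) its only neighbor in that patch is $e_0$, which lies in the parent node. Otherwise, its whole edge component in that patch is created with it, and lies in its own node by (P4). So an element reused by the patch of $e$ lies in the node of $e$ or in its parent.

An atom of the patch of $e$ that contains $e$ or a reused element meets the root part. It is therefore stored at most two levels below the node of $e$. Any other atom has its elements in its own node and the parent. This proves (U1).

In the patch of $e$, the only edge at a reused element is its edge to $e$, which already existed. Every new edge is thus a spoke or an inner edge, proving (U2).

It follows that the neighbors of $e$ are its neighbors in the patch that created it, and the leaves created by its own patch. The map $h$ is injective on each of these two sets by (P1). Their images are disjoint, because we reused neighbors whenever possible. This proves (U3). ∎

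### B.4 Proof of Lemma 4.7: Local morphisms

Group the occurrences by the transitive closure of sharing an unnamed element. By (U1), an occurrence and its elements lie on a vertical path of length at most three. The paths of a group form a connected set. So they lie within depth $3s$ below their highest node $t$.

If $t$ has depth at least two, the group involves no extra name, and we apply (N2) at $t$. Otherwise, the group lies in the root window, and we apply (N1). In both cases, the values in a window of some $\mathcal U_b$ give a morphism on the group, sending each named element to its name.

Distinct groups share only named elements, so these morphisms can be combined. ∎

In the same way, every element has a label that occurs in $\mathcal M$, and an element named $k$ has the label of $k$.

### B.5 Proof of Lemma 4.8: Counting

Apply Lemma 4.7 to any two occurrences of binary atoms on the same edge of $\mathcal J$. It shows that they agree on the type and numbers, and that their relations belong to that type. By (P2), all atoms of the type are present.

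Suppose the label of $e$ selects $m$ neighbors of type $\theta$. The patch of $e$ provides neighbors with the numbers $1,\dots,m$. By Lemma 4.7, they remain distinct from $e$ and from each other in $\mathcal J$. If $m<C$, the same lemma shows that every neighbor of type $\theta$ has one of these numbers at $e$.

It remains to show that $e$ has at most one neighbor of type $\theta$ with a given number $j$. If $e$ is unnamed, this is (U3).

Let $e=k\in K$, and let $b$ be the neighbor of $k$ in $\mathcal M$ with type $\theta$ and number $j$. Consider a kept occurrence of such an edge, from an element $e_1$ named $k$ to an element $e_2$. If $e_2$ is named, then its name is $b$, by Lemma 4.7.

Suppose that $e_2$ is unnamed, and let $t$ be its node. By (U2), there are two cases.

- *The edge is inner, or $e_1$ is a leaf created by the patch of $e_2$.* Then $e_1$ lies in $t$ or in a child of $t$. It is neither a root nor a leaf of a root's patch, so its name is not extra. Apply (N2) at $t$ with $X=\{b\}$. We get a window in which $e_1$ has value $k$ and $e_2$ has a value other than $b$. This contradicts the label of the edge.
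- *The element $e_2$ is a leaf created by the patch of $e_1$.* This patch was kept although $e_1$ is named. So $e_1$ is the root of $\mathcal V_k$, and $e_2$ is its unique leaf with value $b$ in $\mathcal U_k$. Since $e_2$ received no extra name, we have $b\notin K$.

Hence, if $b\in K$, the only such neighbor of $k$ is $b$. If $b\notin K$, the only one is that leaf. ∎

### B.6 Proof of Lemma 4.9: Soundness

**Nominals and the fact.** An element whose label contains the nominal $o$ must be named, by (N2) with $X=\{o^{\mathcal M}\}$. Its name has the same label, so it is $o^{\mathcal M}$. Nominals thus hold in $\mathcal J$ exactly where the labels say.

By (P3) and (N1), a ground atom with first element $a$ has a copy in the root patch of $\mathcal V_a$. The elements of this copy are labeled by the appropriate nominals, so the ground atom holds in $\mathcal J$. Therefore $F$ holds in $\mathcal J$, and so does every closed piece that holds in $\mathcal M$.

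**Rules.** Take a match of a rule body in $\mathcal J$, and choose an occurrence for each of its atoms. Lemma 4.7 maps the match to $\mathcal M$, where some disjunct of the head holds. We check that each piece $\pi$ of this disjunct holds in $\mathcal J$.

- If $\pi$ is closed, we have just done so.
- If $\pi$ is narrow, its seed is in the label of the frontier element. It holds in the patch of that element by (P3).
- If $\pi$ is wide, it is listed in the label of the occurrence of its guard. By (P3), either it holds in the patch of this occurrence, which was kept, or the frontier tuple has the form $(e,\dots,e)$. In the latter case, the seed of $\pi$ is in the label of $e$, and we conclude as for narrow pieces.

**Arity-two constraints.** We show by induction that a subformula of $\Sigma$ with at most one free variable holds at $e$ iff it is in the profile of $e$.

Unary atoms and loops $R(x,x)$ are seeds. For them, one direction is (P3) and the other is Lemma 4.7. Nominals were treated above, and Boolean connectives are immediate. For $\exists x\,\phi(x)$, note that $\mathcal J$ and $\mathcal M$ realize the same labels, by the choice of $K$.

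Consider $\exists^{\ge i}y\,(\alpha\wedge\phi(x,y))$. By induction, the profile of $e$ determines whether $e$ is a witness for itself, and the type of an edge determines whether a neighbor is a witness. There are no other witnesses, because of the guard $\alpha$. By Lemma 4.8, the number of neighbors of each type agrees, up to the threshold $C\ge i$, with that of any element of $\mathcal M$ with the same label. ∎

## C Proofs for Section 5: Adding Functional Dependencies and Keys

### C.1 Proof of Theorem 5.2: Keys

We use the *shredding* of [AB15, Section 4]. Each tuple of a higher-arity relation $R$ becomes a new element of a concept $A_R$, with exactly one $R_i$-successor for each position $i$. The original elements form a concept $\mathit{Elt}$, which contains the nominals, these successors, and the elements of all other atoms. The concepts $\mathit{Elt}$ and $A_R$ are pairwise disjoint. All of this is expressible in $\mathsf{GC}^2\mathsf O$.

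We relativize $\Sigma$ to $\mathit{Elt}$, and translate the fact, the query and the rules atom by atom. A key $Q$ of $R$ becomes the first-order condition:

> $(\ast)$ Two elements of $A_R$ with the same $R_i$-successor for every $i\in Q$ are equal.

Countermodels translate in both directions, by replacing tuples with elements and conversely.

The shredding of a non-looping head has an acyclic Gaifman graph [AB15, Lemma B.4]. After splitting, each narrow piece thus has at most one existential variable, and there are no wide pieces. So the shredded rules are fan-free. It suffices to show that the construction of Section 4 can preserve $(\ast)$.

Start from a shredded countermodel $\mathcal M$. Enlarge $K$ by every element of every $A_R$ whose successors at the positions of some key all lie in $K$. By $(\ast)$, there are finitely many such elements. None is in $\mathit{Elt}$, so one round suffices.

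Let $e,e'\in A_R^{\mathcal J}$ have the same successors $f_i$ for $i\in Q$. Let $g$ be the morphism constructed in Lemma 4.7 for the atoms $R_i(e,f_i)$ and $R_i(e',f_i)$. By $(\ast)$ in $\mathcal M$, we have $g(e)=g(e')$.

Suppose first that some $f_i$ is unnamed. Then $R_i(e,f_i)$ and $R_i(e',f_i)$ belong to the same group in that construction. On this group, $g$ is given by values in some $\mathcal U_b$. By (U3), we get $e=e'$.

Suppose now that all $f_i$ are named. Then $g(e)\in K$, by the enlargement. We show that $e$ is named. Assume that it is not, and let $t$ be its node in a tree $\mathcal V_k$.

- If $e$ is a leaf of the root patch, then by (N1) its value in $\mathcal U_k$ has the successors $f_i$. That value is therefore $g(e)\in K$, and $e$ would have received an extra name.
- Otherwise, $e$ is not a leaf created by the patch of any named element, since those patches are deleted except at roots. By (U2), the copies of the $f_i$ adjacent to $e$ are joined to it by inner edges, or are leaves created by its patch. They lie in the window at $t$, and their names are not extra. Applying (N2) with $X=\{g(e)\}$ gives a second element of $A_R^{\mathcal M}$ with the successors $f_i$. This contradicts $(\ast)$.

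So $e$ is named, and by symmetry so is $e'$. Hence $e=g(e)=g(e')=e'$.

The shredded problem therefore has a countable countermodel of finite treewidth whenever it has a countermodel, which proves decidability. ∎
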